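# Nonlinear ICA from Finite Alphabets: Identifiability, Decoders and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiable variational autoencoders recover latent sources with the help of an auxiliary variable, but their guarantees rest on an injective decoder. Whether such guarantees hold for binary, ordinal or categorical data has been open since the original proof for that case was found to be incorrect. This paper answers the question for $n$ sources with sufficient statistics $(z,\dots,z^k)$: Gaussian sources when $k=2$, and sources with an arbitrary unknown base density when $k\ge3$. Suppose the observation takes at least $nk+2$ values and the natural parameters range over a set of positive measure. We prove that a generic decoder is then identifiable among all measurable decoders, up to permutation, scaling and shift of the sources. Gaussian sources have one further, unavoidable ambiguity: a constant offset in each variance. The threshold is exact, since with $nk+1$ or fewer values no model is identifiable. In particular, $\lceil\log_2(2n+2)\rceil$ binary outputs are necessary and generically sufficient for $n$ Gaussian sources.

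## I. Introduction

A learned latent variable can be interpreted only if the data determine it. Nonlinear independent component analysis (ICA) fails this test in general [1], but passes it when an observed auxiliary variable modulates the sources [2]. The identifiable variational autoencoder (iVAE) [3] is the standard model of this kind. Its sources follow an exponential family given the auxiliary variable, and they are observed through an injective map with additive noise.

Questionnaires, diagnoses and binarized images take finitely many values, so no decoder for them is injective. An early version of [3] claimed identifiability for discrete data, but the proof was incorrect; see the corrigendum in [3] and the account in [4]. Xi and Bloem-Reddy [5, App. B] explain why arguments based on injectivity do not apply. Lopez *et al.* [6, App. H.1] list necessary and sufficient conditions for discrete observations as an open problem.

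The closest result concerns linear mixing with a probit link [4]. There, low-dimensional models are proved non-identifiable, and identifiability of larger ones is supported by experiments. Without an auxiliary variable, binary models with a linear predictor and an unknown latent law are not exactly identifiable, although the ambiguity vanishes as the number of outputs grows [7]. The guarantee of [8] for nonparametric item response models is also asymptotic. Recent general frameworks require a decoder that is injective on latent distributions [9], or observations that move the posterior parameters over an open set [10]. Both conditions exclude finite alphabets.

Our approach is geometric. The observed probability vectors sweep out a submanifold of the simplex, and the natural parameters are unknown coordinates on it. In these coordinates the unnormalized probabilities solve a system of heat equations, whatever the decoder. We show that a generic solution determines the coordinates as soon as the submanifold has positive codimension.

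Several ingredients have precedents. Deducing generic uniqueness from an inclusion of tangent spaces is familiar from tensor decomposition [11]. Our degree estimate is a good-filtration argument from the theory of $D$-modules [12]. The last step is a symmetry computation of the kind that is classical for the heat equation [13], followed, as in [10], by uniqueness of Laplace transforms.

We make four contributions.

1. We prove that generic decoders with at least $nk+2$ output values are identifiable, with no injectivity, smoothness or parametric assumption on the competing decoder.
2. We give an explicit rank test on posterior moments that certifies identifiability for larger alphabets.
3. We show that the result covers almost all weights of sufficiently wide Bernoulli and ordered logit output layers.
4. We prove that identifiability always fails with at most $nk+1$ output values, and that finitely many auxiliary values cannot determine the sources.

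## II. Background

We observe an auxiliary variable $u\in U$ and an outcome $X\in\{1,\dots,s\}$. A vector of $d$ binary outputs corresponds to $s=2^d$. The sources $Z\in\mathbb R^n$ are hidden. The integers $n\ge1$ and $k\ge2$ are fixed, and $m=nk$. "Analytic" means real analytic.

### A. Sources

Let $T(z)\in\mathbb R^m$ have entries $T_{ij}(z)=z_i^j$ for $1\le i\le n$ and $1\le j\le k$. For a measurable base density $Q\ge0$ that is not almost everywhere zero, put
$$P_\lambda(dz)\propto e^{\lambda\cdot T(z)}Q(z)\,dz .$$
Let $\Omega$ be the interior of the convex set of $\lambda$ for which this measure is finite. Given $u$, the sources have law $P_{\Lambda(u)}$, for an unknown map $\Lambda:U\to\Omega$.

When $k=2$, all models have $Q\equiv1$. The sources are then independent Gaussians with means $\mu_i$ and variances $v_i$, where $\lambda_{i1}=\mu_i/v_i$ and $\lambda_{i2}=-1/(2v_i)$. This is the prior used in practice in [3]. When $k\ge3$, $Q$ is unknown. A product $Q$ gives conditionally independent sources, but we do not require this.

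### B. Decoders

A *decoder* is a measurable map $f$ from $\mathbb R^n$ to the probability simplex, with $f_x(z)=p(X=x\mid Z=z,u)$ for every $u$. A *model* is a triple $(Q,f,\Lambda)$. For $\alpha\in\mathbb N^n$, define
$$c_{x,\alpha}(\lambda)=\int z^\alpha f_x(z)\,e^{\lambda\cdot T(z)}Q(z)\,dz,\qquad L_x=c_{x,0},\qquad F=\frac{L}{\sum_xL_x}.$$
The observed law is $p(\cdot\mid u)=F(\Lambda(u))$.

We use two standard facts about Laplace transforms [14]. They are analytic in the interior of their domain, where they may be differentiated under the integral. Also, a Laplace transform that is finite on an open set determines its measure by its values there. Writing $\partial_{ij}=\partial/\partial\lambda_{ij}$, the first fact gives
$$\partial_{ij}L=\partial_{i1}^{\,j}L. \tag{1}$$

### C. Equivalence

Tildes denote the objects of a second model. Let $h(z)_i=a_iz_{\pi(i)}+b_i$, where $\pi$ is a permutation and every $a_i\ne0$.

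For $k\ge3$, an *equivalence* between two models consists of such an $h$ and an affine bijection $\Phi:\Omega\to\tilde\Omega$ satisfying
$$\tilde P_{\Phi(\lambda)}=h_*P_\lambda\ \text{ for all }\lambda\in\Omega,\qquad \tilde f\circ h=f\ \text{ a.e. on }\{Q>0\}. \tag{2}$$
Thus $(X,\tilde Z)$ under $\Phi(\lambda)$ has the law of $(X,h(Z))$ under $\lambda$.

For $k=2$, let $G_v$ denote convolution with $N(0,\operatorname{diag}v)$. An *equivalence* consists of $h$ and a vector $\tau\in\mathbb R^n$, with positive and negative parts $\tau^\pm$, satisfying
$$G_{\tau^+}\tilde f=G_{\tau^-}(f\circ h^{-1})\quad\text{a.e.} \tag{3}$$
Its parameter map $\Phi$ is
$$\tilde\mu_i=a_i\mu_{\pi(i)}+b_i,\qquad \tilde v_i=a_i^2v_{\pi(i)}+\tau_i .$$
The offset $\tau$ cannot be avoided. If all variances exceed $\varepsilon$, Gaussian noise of variance $\varepsilon$ can be moved from the sources into the decoder. This does not mix different sources.

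A model is *identifiable* if it is equivalent to every model that has the same $p(x\mid u)$ for all $x$ and $u$.

## III. Identifiability

We will compare two models through an analytic map $\varphi$ with $\tilde F\circ\varphi=F$. This identity can be written as
$$\tilde L\circ\varphi=gL \tag{4}$$
for a positive analytic function $g$. We first study (4) in formal power series.

Let $\mathbb F$ be a field of characteristic zero, let $t=(t_{ij})$ be $m$ variables, and let $\mathbb K$ be the fraction field of $\mathbb F[[t]]$. An *array* is a family $\xi=(\xi_\alpha)_{\alpha\in\mathbb N^n}$ in $\mathbb F$. It defines a linear map $\langle\xi,\cdot\rangle$ by $z^\alpha\mapsto\xi_\alpha$. We apply this map to each $t$-coefficient of a series in $\mathbb F[z][[t]]$ and extend it $\mathbb K$-linearly. It commutes with the derivatives $\partial_{ij}=\partial/\partial t_{ij}$. Set
$$H_\xi=\langle\xi,e^{t\cdot T(z)}\rangle\in\mathbb F[[t]].$$
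For the real array $c_x(\lambda)$, this is the Taylor series of $L_x$ at $\lambda$.

A *match* for arrays $c_1,\dots,c_s$ consists of arrays $\tilde c_1,\dots,\tilde c_s$ and series $\varphi\in\mathbb F[[t]]^m$, $g\in\mathbb F[[t]]$ such that $\varphi(0)=0$, $g(0)\det D\varphi(0)\neq0$, and
$$H_{\tilde c_x}\circ\varphi=gH_{c_x}\qquad(1\le x\le s). \tag{5}$$
Let $Y_{ij}=\partial/\partial\varphi_{ij}$ be the commuting vector fields given by the columns of $(D\varphi)^{-1}$. The match is *aligned* if, at $t=0$, each $Y_{i1}$ is a multiple of a single $\partial_{l1}$.

We call a decoder *rigid* if the following hold for all $\lambda$ in a dense open subset of $\Omega$:

- **(R1)** the $m+1$ vectors $L(\lambda)$ and $\partial_{ij}L(\lambda)$ are linearly independent;
- **(R2)** every real match for $c_1(\lambda),\dots,c_s(\lambda)$ is aligned.

**Assumption 1.** (i) $s\ge nk+2$; (ii) $\Lambda(U)$ is not a Lebesgue-null subset of $\mathbb R^m$.

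Assumption 1 is in force in this section and the next. Part (ii) concerns only the true model, and the range may be arbitrarily small.

**Lemma 1.** *Let $\mathbb F_0\subseteq\mathbb F$ be a subfield. Suppose that $\sum_xc_x$ has entries in $\mathbb F_0$, that $\sum_xc_{x,0}\ne0$, and that the entries of $c_1,\dots,c_{s-1}$ are algebraically independent over $\mathbb F_0$. Then for every match there is a nonzero $\nu\in\mathbb K^s$ with the following property: for every array $\xi$ there are arrays $\tilde\xi_1,\dots,\tilde\xi_s$ such that*
$$H_\xi=\sum_x\nu_x\,(H_{\tilde\xi_x}\circ\varphi). \tag{6}$$

*Proof.* Write $H=(H_{c_x})_x$ and $\tilde H=(H_{\tilde c_x})_x$. Since $s>m+1$, there is a nonzero $\omega\in\mathbb K^s$ with $\omega\cdot H=0$ and $\omega\cdot\partial_{ij}H=0$ for all $i,j$. Differentiating (5) and inverting $D\varphi$ shows that $\omega\cdot((\partial_{ij}\tilde H)\circ\varphi)=0$ as well. The entries of $\omega$ are not all equal, because $\sum_xH_{c_x}\ne0$. Choose $x_0<s$ with $\omega_{x_0}\ne\omega_s$.

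In characteristic zero, a derivation may be prescribed freely on algebraically independent elements, and it then extends to any larger field [15, Ch. VIII, §5]. Hence there is a derivation $\delta$ of $\mathbb F$ that vanishes on $\mathbb F_0$, with $\delta c_{x_0}=\xi$ and $\delta c_x=0$ for the other $x<s$. It follows that $\delta c_s=-\xi$. Applying $\delta$ to every coefficient of (5) gives
$$(\delta\tilde H)\circ\varphi+\sum_{i,j}\big((\partial_{ij}\tilde H)\circ\varphi\big)\,\delta\varphi_{ij}=(\delta g)H+g\,\delta H .$$
Take the dot product with $\omega$ and use $\delta H_c=H_{\delta c}$. This yields
$$\sum_x\omega_x\,(H_{\delta\tilde c_x}\circ\varphi)=g\,(\omega_{x_0}-\omega_s)\,H_\xi .$$
So $\nu=\omega/(g(\omega_{x_0}-\omega_s))$, which does not depend on $\xi$, has the required property. ∎

**Lemma 2.** *A match that admits a vector $\nu$ as in Lemma 1 is aligned.*

*Proof.* Let $\mathcal D$ be the ring of differential operators in $t$ with coefficients in $\mathbb K$. It acts on $\mathbb K[z]$ in two ways, defined by
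$$R(p\,e^{t\cdot T})=(R\bullet p)\,e^{t\cdot T},\qquad R(p\,e^{\varphi\cdot T})=(R*p)\,e^{\varphi\cdot T}.$$
For a vector field $Y$, put $\sigma(Y)=\sum_{i,j}(Yt_{ij})z_i^j$. Then
$$Y\bullet p=Yp+\sigma(Y)p,\qquad Y_{ij}*p=Y_{ij}p+z_i^jp .$$
Degrees refer to total degree in $z$, and $\operatorname{top}$ denotes the homogeneous part of highest degree. Differentiating coefficients does not raise the degree. Hence, for nonzero $Y$ and $p$,
$$\operatorname{top}(Y\bullet p)=\operatorname{top}\sigma(Y)\,\operatorname{top}p,\qquad \operatorname{top}(Y_{ij}*p)=z_i^j\operatorname{top}p. \tag{7}$$
We use the same notation for vectors of polynomials.

*Step 1: a homomorphism.* Suppose $R*\nu=0$. Then $R$ annihilates the right side of (6), so $\langle\xi,(R\bullet1)e^{t\cdot T}\rangle=0$ for every array $\xi$. After clearing denominators, every $t$-coefficient of $(R\bullet1)e^{t\cdot T}$ is a polynomial in $z$ on which all linear functionals vanish. Therefore $R\bullet1=0$. On the module $\mathcal M=\mathcal D*\nu\subseteq\mathbb K[z]^s$, we may thus define a $\mathcal D$-linear map
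$$\rho:\mathcal M\to\mathbb K[z],\qquad \rho(R*\nu)=R\bullet1 .$$

*Step 2: there is a constant $C$ with $\deg\rho(w)\le\deg w+C$ for all nonzero $w\in\mathcal M$.* By (7), the $\mathbb K$-span of the top parts of elements of $\mathcal M$ is a module over $\mathbb K[z_1^k,\dots,z_n^k]$. This ring is Noetherian, and $\mathbb K[z]^s$ is finitely generated over it. So the span is generated by finitely many elements $\operatorname{top}w_l$, with $w_l\in\mathcal M$.

Write $Y^\beta=\prod_iY_{ik}^{\beta_i}$. By (7), the top part of any nonzero $w\in\mathcal M$ can be cancelled by a $\mathbb K$-linear combination of elements $Y^\beta*w_l$ with $k|\beta|+\deg w_l=\deg w$. By induction on the degree, $w$ is a combination of elements $Y^\beta*w_l$ with $k|\beta|\le\deg w$. Every $\sigma(Y)$ has degree at most $k$, so
$$\deg\rho(Y^\beta*w_l)=\deg\big(Y^\beta\bullet\rho(w_l)\big)\le k|\beta|+\deg\rho(w_l).$$
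Thus $C=\max_l\deg\rho(w_l)$ works.

*Step 3: degrees.* Apply Step 2 to $w=Y_{ij}^r*\nu$. By (7), we get $r\deg\sigma(Y_{ij})\le rj+C$ for all $r$, so $\deg\sigma(Y_{ij})\le j$.

The map $\sigma$ is $\mathbb K$-linear and injective. Hence the $n$ linear forms $\sigma(Y_{i1})$ span all linear forms, and each $\sigma(Y_{i2})$ has degree exactly two. Fix $i$, and put
$$\ell=\sigma(Y_{i1}),\qquad q=\operatorname{top}\sigma(Y_{i2}).$$
By the definition of $\sigma$, $q$ is a nonzero combination of $z_1^2,\dots,z_n^2$.

*Step 4: separating the sources.* Consider the $(r+1)^2$ elements $Y_{i1}^aY_{i2}^b*\nu$ with $0\le a,b\le r$. They lie in $\mathbb K[z_i]^s$ and have degree at most $3r$. So they span a space of dimension at most $s(3r+1)$, and for $r=3s$ they are linearly dependent.

Apply $\rho$ to a nontrivial dependence and keep the terms of highest degree. By (7), this gives a nontrivial relation
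$$\sum_{a+2b=N}\kappa_{ab}\,\ell^aq^b=0,\qquad\kappa_{ab}\in\mathbb K .$$
So $q/\ell^2\in\mathbb K(z)$ is algebraic over $\mathbb K$, and therefore belongs to $\mathbb K$. Since $q$ has no cross terms, $\ell$ involves only one variable $z_l$. Thus $Y_{i1}$ is a multiple of $\partial_{l1}$. Its coefficients lie in $\mathbb F[[t]]$, so the same holds at $t=0$. ∎

The next lemma replaces algebraic independence by one inequation in finitely many moments.

**Lemma 3.** *For each $Q$ there is a nonzero polynomial $\Delta(\lambda;c)$ in finitely many variables $c_{x,\alpha}$ with $x<s$, with coefficients analytic on $\Omega$, that has the following property. If $\Delta(\lambda;c(\lambda))\ne0$ for some $\lambda\in\Omega$, then $f$ is rigid.*

*Proof.* Let $\mathcal O$ be the ring of analytic functions on $\Omega$. It is an integral domain because $\Omega$ is connected. The functions $\sum_xc_{x,\alpha}(\lambda)$ belong to $\mathcal O$ and do not depend on $f$. Treat the $c_{x,\alpha}$ with $x<s$ as indeterminates, and define $c_s$ by these prescribed sums.

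A match is not aligned exactly when one of finitely many polynomials $\theta$ in the entries of $D\varphi(0)$ is nonzero. With $B=\operatorname{adj}D\varphi(0)$, these are $B_{(l,j),(i,1)}$ for $j\ge2$, and $B_{(l,1),(i,1)}B_{(l',1),(i,1)}$ for $l\ne l'$.

Fix $\theta$. Adjoin to $\mathcal O[c]$ an indeterminate $y$ and indeterminates for all coefficients of $\tilde c$, $\varphi$ and $g$. Let $\mathcal R_\theta$ be the quotient by the coefficient equations of (5), each of which is polynomial, and by
$$y\,\theta\,g(0)\det D\varphi(0)=1 .$$

Suppose that $\mathcal O[c]\to\mathcal R_\theta$ is injective. The nonzero elements of $\mathcal O[c]$ then form a multiplicative subset of $\mathcal R_\theta$ that avoids zero, so some prime ideal $\mathfrak p$ is disjoint from it. Let $\mathbb F$ be the fraction field of $\mathcal R_\theta/\mathfrak p$, and let $\mathbb F_0$ be that of $\mathcal O$. Over $\mathbb F$ the hypotheses of Lemma 1 hold, and we have a match that is not aligned. This contradicts Lemma 2.

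The kernel therefore contains a nonzero polynomial $\Delta_\theta$. A real match for $c(\lambda)$ with $\theta\ne0$ defines a homomorphism $\mathcal R_\theta\to\mathbb R$ that evaluates $\mathcal O$ at $\lambda$. Its existence forces $\Delta_\theta(\lambda;c(\lambda))=0$.

Let $\Delta$ be the product of all the $\Delta_\theta$ and the determinant of $(c_{x,\alpha})$, where $x\le m+1$ and $z^\alpha$ ranges over $1$ and the $T_{ij}$. Then (R1) and (R2) hold wherever $\Delta(\lambda;c(\lambda))\ne0$. This function of $\lambda$ is analytic. If it is nonzero at one point, it is nonzero on a dense open set. ∎

**Lemma 4.** *Let $f$ be rigid, and let $\varphi:O\to\tilde\Omega$ be analytic on a nonempty connected open set $O\subseteq\Omega$, with $\tilde F\circ\varphi=F$. Then $\varphi$ is the restriction of the parameter map of an equivalence.*

*Proof.* By the identity theorem, we may shrink $O$. Assume that (R1) and (R2) hold on $O$. By (R1) and (4), $D\varphi$ is invertible, so we may assume that $\varphi$ is a diffeomorphism onto its image. At each point, the Taylor expansion of (4) is a match, and it is aligned by (R2). The fields $Y_{i1}$ are continuous and independent. After shrinking again and relabeling the sources, we therefore have
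$$Y_{i1}=a_i\,\partial_{i1} \tag{8}$$
for nowhere vanishing analytic functions $a_i$.

*Case $k\ge3$.* Let $R=Y_{ij}-Y_{i1}^j$. By (8), $R(g\,e^{\lambda\cdot T})=(r_0+r\cdot T)e^{\lambda\cdot T}$ for some functions $r_0$ and $r$ of $\lambda$. Integrating against $f_xQ$ gives
$$R(gL)=r_0L+\sum_{l,j'}r_{lj'}\,\partial_{lj'}L .$$
The left side vanishes by (4) and by (1) for $\tilde L$. So (R1) gives $r_0=0$ and $r=0$.

Put $A=\log g+\lambda\cdot T(z)$ and $w_i=Y_{i1}A=a_iz_i+b_i$, where $b_i=Y_{i1}\log g$. We have shown that $Y_{lj}e^A=Y_{l1}^je^A$ for all $z$. Equivalently,
$$Y_{lj}A=B_{lj},\qquad B_{lj}:=(Y_{l1}+w_l)^j\,1 .$$
Since the fields commute,
$$Y_{lj}w_i=Y_{i1}B_{lj}. \tag{9}$$
The left side of (9) is affine in $z_i$ and involves no other source.

First let $l\ne i$. For $j=1$, (9) shows that $\beta=Y_{i1}w_l$ does not depend on $z$. For $j=2$, the right side is $2w_l\beta+Y_{l1}\beta$. Its $z_l$-coefficient is $2a_l\beta$, so $\beta=0$. Hence $Y_{i1}B_{lj}=0$, and $Y_{lj}w_i=0$ for all $j$.

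Now let $l=i$, and let a prime denote $Y_{i1}$. We have
$$B_{i2}=w_i^2+w_i',\qquad B_{i3}=w_i^3+3w_iw_i'+w_i''.$$
The $z_i^2$-coefficient of (9) gives $2a_ia_i'=0$ for $j=2$, and then $3a_i^2b_i'=0$ for $j=3$. Thus $w_i'=0$, $B_{ij}=w_i^j$, and $Y_{ij}w_i=0$.

All $a_i$ and $b_i$ are therefore constant. With $h(z)_i=a_iz_i+b_i$, we have $Y_{ij}A=T_{ij}(h(z))$, so
$$\log g(\lambda)+\lambda\cdot T(z)=\varphi(\lambda)\cdot T(h(z))+A_0(z), \tag{10}$$
where $A_0$ does not depend on $\lambda$. The vector $T\circ h$ is an invertible affine function of $T$. Comparing coefficients in (10) shows that $\varphi$ extends to an affine bijection $\Phi$ of $\mathbb R^m$. It also shows that $\Phi(\lambda)\cdot T(h(z))+A_0(z)-\lambda\cdot T(z)$ is constant in $z$ for every $\lambda$.

By (4) and (10), for all $\eta\in\varphi(O)$,
$$\tilde L_x(\eta)=\int e^{\eta\cdot T(h(z))}f_x(z)\,e^{A_0(z)}Q(z)\,dz .$$
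Since $T$ is injective, uniqueness of Laplace transforms gives $\tilde f_x\tilde Q\,dz=h_*(f_xe^{A_0}Q\,dz)$. Summing over $x$ gives $\tilde Q\,dz=h_*(e^{A_0}Q\,dz)$. These identities imply $\Phi(\Omega)=\tilde\Omega$ and (2).

*Case $k=2$.* Use the coordinates $(\mu,v)$ and $(\tilde\mu,\tilde v)$, and shrink $O$ to a box in the latter. Put $M_i=\partial/\partial\tilde\mu_i$ and $V_i=\partial/\partial\tilde v_i$. Since $\partial_{i1}=v_i\partial_{\mu_i}$, (8) becomes $M_i=\kappa_i\partial_{\mu_i}$ with $\kappa_i$ nowhere zero.

We have $F(\mu,v)=(G_vf)(\mu)$, so $2\partial_{v_i}F=\partial_{\mu_i}^2F$. The same equation for $\tilde F$ gives
$$2V_iF=M_i^2F=2\kappa_i^2\,\partial_{v_i}F+(M_i\kappa_i)\,\partial_{\mu_i}F .$$
By (R1), $F$ is an immersion. Hence
$$V_i=\kappa_i^2\,\partial_{v_i}+\tfrac12(M_i\kappa_i)\,\partial_{\mu_i}.$$
It follows that $\mu_i$, $v_i$ and $\kappa_i=M_i\mu_i$ depend only on $(\tilde\mu_i,\tilde v_i)$. The identity $M_iV_iv_i=V_iM_iv_i=0$ gives $M_i\kappa_i=0$. Then $V_i\kappa_i=V_iM_i\mu_i=M_iV_i\mu_i=0$. So $\kappa_i$ is constant, and
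$$\tilde\mu_i=\mu_i/\kappa_i+b_i,\qquad \tilde v_i=v_i/\kappa_i^2+\tau_i$$
for constants $b_i$ and $\tau_i$.

With $h(z)_i=z_i/\kappa_i+b_i$, the identity $\tilde F\circ\varphi=F$ reads
$$(G_{w+\tau}\tilde f)(y)=\big(G_w(f\circ h^{-1})\big)(y)$$
on an open set of $(y,w)$. By analyticity it holds for all $y$ and all $w>\tau^-$. Letting $w$ decrease to $\tau^-$, with convergence in $L^1_{\rm loc}$, gives (3). ∎

**Theorem 1.** *For every $Q$, the rigid decoders contain a set that is open and dense in the supremum norm. Let $(Q,f,\Lambda)$ have a rigid decoder, and let $(\tilde Q,\tilde f,\tilde\Lambda)$ be any model with the same $p(x\mid u)$.*

*(a) The two models are equivalent. Moreover, there is a null set $\mathcal N\subset\Omega$ such that, whenever $\Lambda(u)\notin\mathcal N$, we have $\tilde\Lambda(u)=\Phi(\Lambda(u))$ for the parameter map $\Phi$ of some equivalence.*

*(b) If $U$ is a connected open subset of a Euclidean space and $\Lambda,\tilde\Lambda$ are analytic, then a single equivalence satisfies $\tilde\Lambda=\Phi\circ\Lambda$ on all of $U$.*

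*Proof.* Choose $\lambda^0$ such that $\Delta(\lambda^0;\cdot)$ is a nonzero polynomial, and write $\Delta_0(f)=\Delta(\lambda^0;c(\lambda^0))$. The set $\{\Delta_0\neq0\}$ is open, and it consists of rigid decoders by Lemma 3.

No nonzero polynomial vanishes almost everywhere on $\{Q>0\}$. So any finite list of moments of $\psi\,dP_{\lambda^0}$ takes all possible values as $\psi$ ranges over bounded functions. Small perturbations of the uniform decoder therefore realize an open set of values of the variables of $\Delta$. In particular, some decoder $f^*$ has $\Delta_0(f^*)\ne0$. For any $f$, the function $\varepsilon\mapsto\Delta_0((1-\varepsilon)f+\varepsilon f^*)$ is then a nonzero polynomial. This proves density.

For (a), consider
$$\Sigma=\{(\lambda,\eta)\in\Omega\times\tilde\Omega:\ F(\lambda)=\tilde F(\eta)\}.$$
The zero set of an analytic map is a countable union of analytic submanifolds [16, §2]. Project each submanifold of such a decomposition to $\Omega$, and let $\mathcal N$ be the set of all critical values. It is null by Sard's theorem.

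If $\Lambda(u)\notin\mathcal N$, the point $(\Lambda(u),\tilde\Lambda(u))\in\Sigma$ is a regular point of one of these projections. That projection has a local analytic section $\lambda\mapsto(\lambda,\varphi(\lambda))$ through the point, and Lemma 4 applies to $\varphi$. At least one such $u$ exists by Assumption 1(ii).

For (b), note that (R1) fails only on a proper analytic subset of $\Omega$, which is null. Choose $u_0$ with $\Lambda(u_0)$ outside this set and outside $\mathcal N$, and take $\Phi$ from (a). Near $\Lambda(u_0)$ we have $\tilde F\circ\Phi=F$, and $F$ is an immersion. So $\tilde F$ is injective near $\tilde\Lambda(u_0)$. For $u$ near $u_0$, the points $\tilde\Lambda(u)$ and $\Phi(\Lambda(u))$ lie in that neighborhood and have the same image, so they are equal. The identity theorem extends the equality to $U$. ∎

The equivalence in (a) can vary with $u$ when the decoder has a symmetry, such as a period. For $k\ge3$, part (b) identifies the joint law of $(X,Z)$ given $u$, and hence every posterior, up to $h$.

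## IV. Decoders for Ordinal and Binary Data

The polynomial $\Delta$ is not explicit. Also, the decoders used in practice have conditionally independent outputs, and so form a thin subset of all decoders. We address these two points in turn.

### A. A rank test for large alphabets

Let $\mathcal A$ be the set of exponents $\alpha$ such that $z^\alpha$ is a product of at most two entries of $T$. It has $1+2nk+\binom n2k^2$ elements. Up to scaling of its rows, the matrix below consists of the posterior moments $E_\lambda[Z^\alpha\mid X=x]$.

**Proposition 1.** *If $(c_{x,\alpha}(\lambda))_{x\le s,\,\alpha\in\mathcal A}$ has full column rank for some $\lambda\in\Omega$, then $f$ is rigid.*

*Proof.* By analyticity the rank is full on a dense open set, and (R1) holds there. Take a real match at such a point, and use the notation of Lemma 2.

For $j<k$, the operator $R=Y_{i,j+1}-Y_{i1}Y_{ij}$ annihilates $H_{\tilde c_x}\circ\varphi=gH_{c_x}$. Hence $\langle c_x,(R\bullet g)e^{t\cdot T}\rangle=0$ for all $x$. Since $R$ has order two, $R\bullet g$ is a combination of the $z^\alpha$ with $\alpha\in\mathcal A$. The matrix $(\langle c_x,z^\alpha e^{t\cdot T}\rangle)$ has full column rank at $t=0$, and so over $\mathbb K$. Therefore $R\bullet g=0$.

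By induction, $Y_{ij}\bullet g=Y_{i1}^j\bullet g$. Then (7) gives $\operatorname{top}\sigma(Y_{ij})=(\operatorname{top}\sigma(Y_{i1}))^j$. Taking $j=k$ shows that $\sigma(Y_{i1})$ is linear. Taking $j=2$ shows that its square has no cross terms. So the match is aligned. ∎

### B. Output layers at the threshold

Let $X=(X_1,\dots,X_d)$ have $r\ge2$ ordered levels in each coordinate, so that $s=r^d$. Given $z$, let the coordinates be independent and follow the ordered logit model [17]:
$$\operatorname{logit}\,p(X_l\le j\mid z)=\gamma_{lj}-\sum_{a=1}^{W}w_{la}\chi_a(z),\qquad\gamma_{l1}<\dots<\gamma_{l,r-1}. \tag{11}$$
The case $r=2$ is the usual Bernoulli layer.

We assume that the features $\chi_1,\chi_2,\dots$ are bounded, and that their span is dense in $L^1(P_\lambda)$ for some $\lambda\in\Omega$. Networks with one hidden layer and a bounded nonconstant activation are dense in $L^1$ of any finite measure [18]. So the assumption holds for tanh units whose weights and biases run through a dense sequence. In particular, it holds almost surely for independent Gaussian weights and biases.

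**Proposition 2.** *Let $r^d\ge nk+2$. For all sufficiently large $W$, the decoder (11) is rigid for Lebesgue-almost every $(w,\gamma)$.*

*Proof.* We use the theorem of Dvoretzky, Wald and Wolfowitz [19]. Given finitely many finite nonatomic measures and a measurable map $f^*$ into the simplex, it provides a measurable partition $(S_x)$ such that each measure assigns to $S_x$ its integral of $f_x^*$.

Apply this to the decoder $f^*$ from the proof of Theorem 1, and to the positive and negative parts of $z^\alpha P_{\lambda^0}(dz)$ for the $\alpha$ that occur in $\Delta$. We obtain a deterministic decoder $X=x^*(z)$ with $\Delta_0\ne0$.

The laws $P_\lambda$ are mutually absolutely continuous. So we can choose finite combinations $\psi_l^{(N)}$ of the features that converge to $x_l^*$ in $P_{\lambda^0}$-probability. With predictors $N\psi_l^{(N)}$ and cutpoints $N(j+\frac12)$, the decoders (11) converge in probability to the deterministic one. Their moments converge by dominated convergence. Thus $\Delta_0\ne0$ at some parameter value of some width, and of every larger width after padding with zeros.

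For fixed $W$, the parameter set is open and connected. The features are bounded, and the logistic function is bounded and holomorphic on a strip around the real axis. So $\Delta_0$ is analytic in $(w,\gamma)$, and its zero set is null. ∎

The competing decoder in Theorem 1 remains arbitrary. For example, ten Bernoulli outputs generically identify up to $511$ Gaussian sources. A single ordinal output with $2n+2$ levels generically identifies $n$ Gaussian sources.

## V. Converse Results and Discussion

We now show that neither part of Assumption 1 can be dropped. We assume that $s\ge2$ and that every outcome has positive probability.

**Theorem 2.** *If $s\le nk+1$, then no model is identifiable, whatever $U$ and $\Lambda$ may be. The competing model can be chosen with independent sources, a deterministic decoder, and $\tilde\Lambda(u)$ an analytic function of $p(\cdot\mid u)$.*

*Proof.* We first construct a single source and cells $I_0,\dots,I_k\subset\mathbb R$ such that every positive vector of cell probabilities is attained, by a parameter that depends analytically on that vector.

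For $k=2$, take $I_0=[0,1]$, $I_1=(-\infty,0)$ and $I_2=(1,\infty)$. The normal quantiles of the two cumulative probabilities are $-\mu/\sqrt v$ and $(1-\mu)/\sqrt v$. Any increasing pair of quantiles determines $(\mu,v)$ analytically.

For $k\ge3$, take $I_j=[j-\varepsilon,j+\varepsilon]$, with base density the indicator of their union. Write the exponent as $\sum_{l=1}^k\theta_l\ell_l(z)$, where the $\ell_l$ are Lagrange polynomials for the nodes $0,\dots,k$. Then
$$\frac{\partial}{\partial\theta_l}\log\frac{P_\theta(I_j)}{P_\theta(I_0)}=E_\theta[\ell_l\mid I_j]-E_\theta[\ell_l\mid I_0]=\mathbf 1\{j=l\}+O(\varepsilon),$$
uniformly in $\theta$. For small $\varepsilon$, the log-odds map is the identity plus a contraction. It is therefore an analytic diffeomorphism of $\mathbb R^k$.

Now take $n$ independent sources of this type, and let $J_i$ be the cell of the $i$th. Assign the label $(i,J_i)$, where $i$ is the first index with $J_i\ne0$, or the label $0$ if there is none. There are $nk+1$ labels. Any positive distribution $p'$ on them is attained by taking, for $j\ge1$,
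$$P(J_i=j)=\frac{p'_{ij}}{p'_0+\sum_{l\ge i}\sum_{j'\ge1}p'_{lj'}} .$$
Map the labels onto $\{1,\dots,s\}$ so that label $0$ is the only preimage of a chosen outcome $x_0$. Split $p(x\mid u)$ equally among the preimages of $x$. This gives a model that reproduces $p(x\mid u)$.

It remains to choose this model inequivalent to the given one. For $k=2$, (3) preserves the set of $x$ for which $f_x$ is Lebesgue integrable. In our construction that set is $\{x_0\}$, so at most one choice of $x_0$ gives an equivalent model. For $k\ge3$, an equivalence maps the support of $Q$ onto that of $\tilde Q$. The supports for different $\varepsilon$ are not related by any map $h$, because $h$ preserves the ratio of interval length to spacing. So at most one $\varepsilon$ gives an equivalent model. ∎

With continuous observations, $nk+1$ suitable values of $u$ are enough [3]. With a finite alphabet, finitely many values leave the locations of the sources arbitrary.

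**Proposition 3.** *Let $U$ be finite, and let $(z_u)_{u\in U}$ be any distinct points of $\mathbb R^n$. For all small $\varepsilon>0$, the law $p(x\mid u)$ is reproduced by a model whose source density given $u$ is proportional to $\tilde Q(z)e^{-\|z-z_u\|^2/(2\varepsilon)}$. Here $\tilde Q\equiv1$ if $k=2$, and $\tilde Q$ is the indicator of a large cube if $k\ge3$.*

*Proof.* Partition $\mathbb R^n$ into cells $S_u$ with $z_u$ in the interior of $S_u$. The stochastic matrix $M_{uu'}=P(\tilde Z\in S_{u'}\mid u)$ tends to the identity as $\varepsilon\to0$. Let $\mathbf p$ be the matrix with rows $p(\cdot\mid u)$. For small $\varepsilon$, the rows of $M^{-1}\mathbf p$ are positive and sum to one. Let $\tilde f$ equal row $u'$ of this matrix on $S_{u'}$. ∎

Countably many values of $u$ do suffice under a compactness condition. Suppose that $\tilde\Lambda(U)$ lies in a compact subset of $\tilde\Omega$. Then the projection of $\Sigma$ contains the closure of $\Lambda(U)$ in $\Omega$. So for a rigid decoder, the proof of Theorem 1(a) yields an equivalence whenever that closure is not null. This holds almost surely for an infinite sequence of time segments whose parameters are drawn independently from a density.

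Our results concern the population distribution and give no sample complexity. They take $n$ and $k$ as known. They do not cover $k=1$, non-Gaussian base densities with $k=2$, or non-polynomial sufficient statistics.

## VI. Conclusions

For Gaussian sources and higher-degree polynomial exponential families, nonlinear ICA with an auxiliary variable does not need an injective decoder. When the natural parameters vary over a set of positive measure, a finite alphabet generically identifies the model if and only if it has at least $nk+2$ symbols. The guarantee holds against all measurable decoders and covers standard binary and ordinal output layers. Finitely many auxiliary values are not enough, and Gaussian variances are determined only up to a scale and a constant offset.
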